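# OPTIMAL RATE OF CONVERGENCE FOR MIXTURE MODELS WITH ARBITRARILY DECAYING PROPORTIONS

Claude

*Autonomous unpublished manuscript*

Suppose that, for each $k\ge2$, a mixing distribution on a compact interval is known to put all but $\tau_k$ of its mass on $k$ points. We find the minimax rate for estimating it in the $\mathscr L_1$-metric for every nonincreasing sequence $\tau$, with constants that depend on neither $\tau$ nor the sample size. The rate is given by a hyperbolic distance in a plane domain built from $\tau$. Finite mixtures and unrestricted mixtures are its two extreme cases. A fixed sequence improves on the unrestricted rate if and only if $\sum k^{-2}\log(1/\tau_k)=\infty$, and gives a polynomial rate if and only if it is eventually zero. We need two conditions on the one-parameter component family. They hold for the Poisson family and for the normal and Cauchy families with either a location or a scale parameter.

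## 1. Introduction

Consider $n$ independent observations from

$$f(x,G)=\int_\Theta f(x,\theta)\,dG(\theta),$$

where $f(x,\theta)$ is a known density with respect to a measure $\mu$ and $\Theta=[-1,1]$. Errors are measured by $d(G_1,G_2)=\int|G_1(\theta)-G_2(\theta)|\,d\theta$. Given $1=\tau_1\ge\tau_2\ge\cdots\ge0$, let $\mathscr G(\tau)$ consist of those $G$ which, for every $k$, give mass at least $1-\tau_k$ to some set of $k$ points. No separation of the points is assumed. Our object is

$$R_n(\tau)=\inf_{\hat G}\sup_{G\in\mathscr G(\tau)}E\,d(\hat G,G).$$

Mixtures with at most $m\ge2$ components, countable mixtures with decaying proportions, finite mixtures with a small arbitrary remainder and unrestricted mixtures are all classes of this form. Put

$$\kappa(t)=\min_{k\ge2}\,(k+\tau_ke^t),\qquad b(t)=\pi\{\kappa(t)-\tfrac12\},\qquad \Omega=\{t+iy:\ |y|<b(t)\}.$$

One may read $\kappa(t)$ as the number of components that matter at precision $e^{-t}$. Let $\Phi$ map $\Omega$ conformally onto the strip $\{|\operatorname{Im}z|<\pi/2\}$, with $\Phi(0)=0$ and $\Phi'(0)>0$. For $L\ge0$, $\Phi(L)$ is the hyperbolic distance from $0$ to $L$ in $\Omega$. Write $\omega_\tau(L)=e^{-\Phi(L)}$. For component families of type $\nu\in\{0,1\}$, as defined in Section 2, we prove that

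$$R_n(\tau)\asymp\omega_\tau(L_n),\qquad\text{where}\quad e^{-L_n}=\inf_{k\ge2}\{(k!)^\nu n^{-1/2}+\tau_ke^{-k}\}.\tag{1.1}$$

This holds for all $\tau$ and all $n\ge6$, with constants depending only on the family. The Poisson and normal location families have type 1. The Cauchy families and the normal scale family have type 0, for which $L_n=\frac12\log n$.

Chen (1995) asked how knowledge of the number of components affects the rate, and proved the lower bound $n^{-1/4}$. Heinrich and Kahn (2018) corrected his upper bound and showed that the minimax rate for $m$ components is $n^{-1/(4m-2)}$. At the other extreme, deconvolution of very smooth kernels has logarithmic rates; see Carroll and Hall (1988), Zhang (1990) and Fan (1991). Wu and Yang (2020) treated both extremes for normal location mixtures by comparing moments, and obtained the unrestricted rate $\log\log n/\log n$. For infinite discrete mixtures, Nguyen (2013) used inequalities that hold for all mixing distributions. Zhang and Volgushev (2026) showed that the nonparametric maximum likelihood estimator adapts to a finite support in normal and Poisson mixtures. Nguyen and Wei (2026) survey the area. We know of no earlier determination of the rate for general $\tau$.

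Section 2 proves the lower bound in (1.1). Section 3 shows that a minimum distance estimator attains it, and that not knowing $\tau$ costs at most one component. Section 4 evaluates the rate and checks the conditions for common families. The three longer proofs are collected in the Appendix.

## 2. A bound on the convergence rate

Write $M_r(G)=\int\theta^r\,dG$ and $\Delta_r=M_r(G_1)-M_r(G_2)$. The constants $c,C$ are absolute in Lemmas 1–3 and Proposition 1. In Theorems 1, 2 and 4 they may depend on the family, and in Theorem 3 and the Corollary also on $\tau$.

**DEFINITION 1.** The family has *type* $\nu\in\{0,1\}$ if the following hold for some $B\ge1$ and $0<\varepsilon_0\le1$.

(U) For each $r\ge1$ there is a statistic $g_r$ with $E_\theta g_r=\theta^r$ and $E_\theta g_r^2\le B^{2r}(r!)^\nu$ for all $\theta\in\Theta$.

(L) For $|\theta|\le\varepsilon_0$ we have $f(x,\theta)=\sum_{r\ge0}\theta^rf_r(x)$. The function $f_*=\inf_{|\theta|\le\varepsilon_0}f(\cdot,\theta)$ is positive, and $\int f_r^2/f_*\,d\mu\le B^{2r}(r!)^{-\nu}$ for $r\ge1$.

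The function $\kappa$ is continuous and nondecreasing. Its limits at $-\infty$ and $\infty$ are $2$ and $m=\inf\{k:\tau_k=0\}\le\infty$, and it increases strictly while it is below $m$. By Carathéodory's theorem, $\Phi$ extends to a homeomorphism of the closures in the plane. We refer to Pommerenke (1992) for this and other standard facts on conformal maps. Let $\Psi=\Phi^{-1}$ and write

$$\Psi(\sigma+i\pi/2)=t(\sigma)+i\pi\eta(\sigma).$$

For $2<x<m$, define $t_x$ by $\kappa(t_x)=x$, and let $a_x=\operatorname{Re}\Phi(t_x+ib(t_x))$. Both increase strictly with $x$.

**LEMMA 1.** *The following hold for every $\tau$.*

(a) *For $t+iy\in\overline\Omega$ and $h>0$, $\ \Phi(t)\le\operatorname{Re}\Phi(t+iy)\le\Phi(t+h)+\pi|y|/(2h)$.*

(b) *For real $t$, $\ 0<\Phi'(t)\le\min\{1/3,\ 2/\operatorname{dist}(t,\partial\Omega)\}$. If $0<h\le r\le b(t)$, then $\Phi(t+r)-\Phi(t+h)\le\log(2r/h)$.*

(c) *$\operatorname{Re}\Psi'\ge0$ in the strip. On the real line, $e^{-\sigma}\Psi'(\sigma)$ is nonincreasing and $\Psi'\le12\eta$. For $h>0$, $\ \Phi(t+h)-\Phi(t)\ge\log\{1+h/(12\kappa(t))\}$.*

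(d) *If $\pi\le K\le b(t)$, then $\Phi(t+2K)\le\Phi(t-\log K)+\log K+C$.*

(e) *There is a finite $c_0=c_0(\tau)\ge0$ such that $\Psi(z)=3z-c_0+\int_2^m\log(1+e^{2(z-a_x)})\,dx$.*

Part (e) tells us where to place the support points of two distributions that are hard to distinguish.

**PROPOSITION 1.** *For every $\tau$ and $L\ge0$ there are an integer $J\ge2$ and $G_1,G_2\in\mathscr G(\tau)$ such that*

$$d(G_1,G_2)\ge c\,\omega_\tau(L),\qquad \tau_Je^{-J}\le\tfrac12e^{-L},$$

*while $\Delta_r=0$ for $r\le2J-2$ and $|\Delta_r|\le e^{-L}$ for all $r$.*

Both results are proved in the Appendix. The two distributions are mirror images of each other. Their proportions are multiples of $1/|F'(s)|$ at the zeros $s$ of a polynomial $F$, a classical device in the moment problem [Akhiezer (1965), Borichev and Sodin (1998)]. When $J=2$ they are Chen's distributions $\frac23\delta_{-h}+\frac13\delta_{2h}$ for two opposite values of $h$.

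**THEOREM 1.** *For a family of type $\nu$, $R_n(\tau)\ge c\,\omega_\tau(L_n)$ for all $\tau$ and $n\ge6$.*

**PROOF.** For $n\ge6$ we have $L_n\ge0$. Apply Proposition 1 with $L=L_n$. Taking $k=J$ in the definition of $L_n$ gives $e^{-L_n}\le2(J!)^\nu n^{-1/2}$. Contract both distributions toward $0$ by the factor $\min\{\varepsilon_0,1/(4B)\}$. Since $r!\ge(J!)^2$ for $r\ge2J-1$, condition (L) shows that the contracted pair satisfies

$$\left\{\int\frac{\{f(x,G_1)-f(x,G_2)\}^2}{f(x,G_2)}\,d\mu\right\}^{1/2}\le\sum_{r\ge2J-1}4^{-r}(r!)^{-\nu/2}e^{-L_n}\le\frac1{24\sqrt n}.$$

The laws of the two samples are therefore within $1/2$ in total variation. By Le Cam's two-point inequality, every estimator has risk at least $d(G_1,G_2)/4$ at one of them. □

## 3. Attaining the bound

The central step is a converse to Proposition 1. Let $\tau^*$ be the sequence that allows one more component: $\tau^*_1=1$ and $\tau_k^*=\tau_{k-1}$ for $k\ge2$.

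**LEMMA 2.** *Suppose that $|\Delta_r|\le e^{-L}$ for all $r\ge1$. If $G_1,G_2\in\mathscr G(\tau)$, then $d(G_1,G_2)\le C\omega_\tau(L)$. If $G_1\in\mathscr G(\tau)$ and $G_2$ is any distribution on $\Theta$, then $d(G_1,G_2)\le C\omega_{\tau^*}(L)$.*

Kong and Valiant (2017) compared $d$ with moments for unrestricted distributions. Wu and Yang (2020) did so for finite supports, by counting the sign changes of $G_1-G_2$. Our proof, in the Appendix, counts the crossings of every level. These bound the valence of the Cauchy transform of $G_1-G_2$. We then use the length–area method for multivalent functions [Ahlfors (1973), Hayman (1994)] together with a smoothed Steiner symmetrization [Pólya and Szegő (1951)].

For a sequence $v=(v_r)_{r\ge1}$, put $\|v\|=\sup_r|v_r|/\{(2B)^r(r!)^{\nu/2}\}$.

**LEMMA 3.** *For $G_1,G_2\in\mathscr G(\tau)$ and real $n\ge6$,*

$$d(G_1,G_2)\le CB\max\{1,\sqrt n\,\|\Delta\|\}^{1/3}\,\omega_\tau(L_n).$$

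*For arbitrary $G_2$, the same holds with $\omega_{\tau^*}$ in place of $\omega_\tau$ and with $L_n$ unchanged.*

**PROOF.** We first bound high moments by low ones, as Wu and Yang (2020) and Zhang and Volgushev (2026) do for finite supports. Fix $k\ge2$. Let $x_1,\dots,x_{2k}$ list, twice each, $k$ points of $G_1$-mass at least $1-\tau_k$. Put $\Pi_j(\theta)=\prod_{i\le j}(\theta-x_i)$ and $D=\max_{j\le2k}|\Delta_j|$. Then

$$\Big|\int\Pi_j\,d(G_1-G_2)\Big|\le2^jD,\qquad \Pi_{2k}\ge0,\qquad\int\Pi_{2k}\,dG_1\le4^k\tau_k.$$

For $r>2k$, Newton's interpolation formula gives $\theta^r=\sum_{j<2k}c_j\Pi_j+c(\theta)\Pi_{2k}$, with $|c_j|\le\binom rj$ and $|c(\theta)|\le\binom r{2k}$. Hence $|\Delta_r|\le3^r(D+2\tau_k)$.

For $j\le2k$ we have $j!\le2^j(k!)^2$, so $|\Delta_j|\le(3B)^j(k!)^\nu\|\Delta\|$. It follows that, for all $r\ge1$,

$$|\Delta_r|\le(9B)^r\{(k!)^\nu\|\Delta\|+\tau_ke^{-k}\}.$$

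The infimum of the right side over $k$ is at most $(9B)^r\max\{1,\sqrt n\|\Delta\|\}e^{-L_n}$. Divide the support points of both distributions by $9B$, apply Lemma 2, and use $\Phi'\le1/3$. □

Let $\hat M_r=n^{-1}\sum_ig_r(X_i)$. Let $\hat G_n$ minimize $\|M(G)-\hat M\|$ over $\mathscr G(\tau)$ to within $1/n$. Let $\tilde G_n$ do the same over all distributions on $\Theta$, so that it does not use $\tau$.

**THEOREM 2.** *For a family of type $\nu$, all $\tau$, all $n\ge6$ and all $G\in\mathscr G(\tau)$,*

$$E\,d(\hat G_n,G)\le C\omega_\tau(L_n),\qquad E\,d(\tilde G_n,G)\le C\omega_{\tau^*}(L_n)\le C'R_n(\tau^*).$$

*In particular, (1.1) holds.*

**PROOF.** By (U), $E\|\hat M-M(G)\|\le\sum_r2^{-r}n^{-1/2}=n^{-1/2}$. For either estimator, the moment differences from $G$ therefore satisfy $E\|\Delta\|\le3n^{-1/2}$, and Lemma 3 applies. The last inequality follows from Theorem 1, because replacing $\tau$ by $\tau^*$ does not increase $L_n$. □

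## 4. Explicit rates and common families

Put $\ell_n=\log n/(\log\log n)^\nu$.

**THEOREM 3.** *Let the family have type $\nu$, fix $\tau$, and let $n\to\infty$.*

(i) *If*

$$\sum_k k^{-2}\log(1/\tau_k)<\infty,\tag{4.1}$$

*then $R_n(\tau)\asymp1/\ell_n$, which is the rate for unrestricted $G$. Otherwise $R_n(\tau)=o(1/\ell_n)$.*

(ii) *If $\tau_k\asymp e^{-ak}$ with $a>0$, then $R_n(\tau)\asymp\ell_n^{-\gamma}$, where $\gamma=\pi/\{2\arctan(\pi/a)\}$.*

(iii) *If $\log(1/\tau_k)\sim ak^\beta$ with $a>0$ and $\beta>1$, then*

$$\log R_n(\tau)\sim-\frac{\beta a^{1/\beta}}{2(\beta-1)}\left(\tfrac12\log n\right)^{1-1/\beta}.$$

(iv) *If every $\tau_k$ is positive, then $R_n(\tau)=n^{-o(1)}$.*

Thus a remainder as small as $\exp(-k^{0.99})$ does not improve the rate at all. Condition (4.1) is a discrete relative of Krein's logarithmic integral [Akhiezer (1965)].

**PROOF.** For large $n$,

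$$L_n\ge c\ell_n,\qquad\text{and}\qquad L_n\le C\ell_n\ \text{ if }\ \log(1/\tau_k)=O(k).\tag{4.2}$$

This is immediate for $\nu=0$. For $\nu=1$, take $k=\lfloor\ell_n/4\rfloor$ for the first bound, and note that $k!\ge\sqrt n$ when $k\ge\ell_n$ for the second. By monotonicity, (4.1) implies $\log(1/\tau_k)=O(k)$.

(i) Lemma 1(c) at $t=0$ gives $\omega_\tau(L)\le36/L$ for every $\tau$.

Assume (4.1). Choose a continuous even function $g$, nondecreasing in $|y|$, with $\int g(y)(1+y^2)^{-1}dy<\infty$ and $g(y)\ge\log(j/\tau_j)$ for $j=\lceil|y|\rceil+2$. Then $\Omega_0=\{t>g(y)\}\subset\Omega$ and $g(y)=o(|y|)$. The Poisson integral $P$ of $g$ in the right half-plane satisfies $P(t+iy)\ge g(y)/2$ and $P(t)=o(t)$.

For large $L$, the point $L$ is at distance at least $L/2$ from $\partial\Omega_0$. On $\partial\Omega_0$ we therefore have

$$\Gamma(\zeta):=\log\left|\frac{\zeta+L}{\zeta-L}\right|\le\frac{8\operatorname{Re}\zeta}L\le\frac{16P(\zeta)}L.$$

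By the maximum principle, the Green function of $\Omega$ with pole $L$ is at least $\Gamma-16P/L$ on $\Omega_0$. Evaluating at a fixed $t_1>g(0)$ with $16P(t_1)\le t_1$ gives $\log\coth\frac12\{\Phi(L)-\Phi(t_1)\}\ge t_1/L$. Hence $\omega_\tau(L)\ge c/L$.

Conversely, suppose that $L\omega_\tau(L)$ does not tend to $0$. Then the monotone function $e^{-\sigma}\Psi'(\sigma)$ has a positive limit, so $\eta(\sigma)\ge ce^\sigma$. Since $\kappa(t)\ge k+1$ forces $t\ge\log(1/\tau_k)$, we get $t(\log Ck)\ge\log(1/\tau_k)$.

The function $\operatorname{Re}\{\Psi(z+1)-\Psi(z)\}$ is harmonic and nonnegative in the strip, so its boundary values are Poisson integrable. That is, $\int_0^\infty\{t(\sigma+1)-t(\sigma)\}e^{-\sigma}d\sigma<\infty$. Summing increments gives $\int_0^\infty t(\sigma)e^{-\sigma}d\sigma<\infty$, and (4.1) follows. Together with (4.2), this proves (i).

(ii) Here $b(t)=\pi t/a+O(1)$ for $t\ge0$. So $\Omega$ contains a sector of half-angle $\pi/(2\gamma)$, and $\Phi(L)\le\gamma\log L+C$. Also, $\overline\Omega\cap\{t\ge0\}$ lies in the open sector of the same angle with vertex $-A$, for large $A$. On that set $\operatorname{Re}e^{-\Phi}$ is at most $1$, and it vanishes on $\partial\Omega$. The maximum principle bounds it by $C\operatorname{Re}(\zeta+A)^{-\gamma}$. Thus $\omega_\tau(L)\asymp L^{-\gamma}$, and (4.2) applies.

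(iii) Here $\kappa(t)\sim(t/a)^{1/\beta}$. The domains $(\Omega-t)/b(t)$ converge to $\{|y|<1\}$, so Carathéodory's kernel theorem gives $\Phi'(t)\sim1/(2\kappa(t))$. Taking $k$ to be a large multiple of $(\log n)^{1/\beta}$ shows that $L_n\sim\frac12\log n$. Integration gives the result.

(iv) Here $\kappa(t)\to\infty$, so $\Phi'(t)\to0$ by Lemma 1(b). Also $L_n\le\frac12\log n$. □

Since (1.1) is uniform, $\tau$ may depend on $n$. The next theorem uses this to describe how the finite-mixture rate deteriorates when the number of components grows or the model holds only approximately.

**THEOREM 4.** *Let $m\ge2$ and $0\le\varepsilon\le1$. Let $\tau_k=1$ for $k<m$ and $\tau_k=\varepsilon$ for $k\ge m$. Uniformly in $m$, $\varepsilon$ and $L\ge1/2$,*

$$\omega_\tau(L)\asymp\frac{\max(\varepsilon,e^{-L})^{1/(2m-1)}}{\min(m,L)+\log^+(\varepsilon e^L)}.$$

*For type 0 and $n\ge6$, this expression at $e^L=\sqrt n$ is the order of $R_n(\tau)$. For type 1, if $\varepsilon=0$ and $m\log m\le\frac14\log n$, then $R_n(\tau)\asymp m^{-1/2}n^{-1/(4m-2)}$.*

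For normal location mixtures, the upper bound of Wu and Yang (2020) has $m^{3/2}$ in place of $m^{-1/2}$.

**PROOF.** We have $\kappa(t)=\min(2+e^t,\,m+\varepsilon e^t)$. Put $s=\log(1/\varepsilon)$ and $s'=\max(s,m)$. For $\frac12\le L\le m$, Lemma 1(c), and Lemma 1(d) with $K=\max(\pi,L)$ and $t=\log K$, give $\Phi(L)=\log L+O(1)$.

The domain contains the half-strip $\{t>\log m,\ |y|<\pi(m-\frac12)\}$. Hence $\Phi'\le4/m$ on $[m,\infty)$. The half-strip is mapped onto a half-plane by $\sinh\{(\zeta-\log m)/(2m-1)\}$, which gives

$$\Phi(L)-\Phi(m)\le\frac{L-m}{2m-1}+C,\qquad L\ge m.$$

For $m<L\le s$ the reverse inequality also holds up to a constant. Each vertical section of $\Omega$ has an image of length at least $\pi$. The Cauchy–Schwarz inequality and Lemma 1(a) then give Ahlfors's inequality

$$\Phi(L+b(L))+\frac\pi2-\Phi(m)\ge\int_m^L\frac{dt}{2\kappa(t)-1}\ge\frac{L-m}{2m-1}-1,$$

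and $\Phi(L+b(L))\le\Phi(L)+C$ because $b(L)\le\pi(m+1)$.

Finally, for $L\ge s'$ we claim that $\Phi(L)-\Phi(s')=\log\{1+(L-s')/m\}+O(1)$. The lower bound is Lemma 1(c), applied at $s$ if $s\ge m$ and at $0$ otherwise. For the upper bound, the map $\Lambda_s$ in (A.1) sends the right half-plane into $\Omega$. It satisfies $\Lambda_s(m)\le s'+3m$ and $\Lambda_s(m+L-s')\ge L$, so the Schwarz–Pick lemma applies.

The three ranges give the formula. In the last assertion of the theorem, $e^{-L_n}=m!/\sqrt n\le e^{-m}$ and $(m!)^{1/(2m-1)}\asymp\sqrt m$. □

**COROLLARY.** *Let the family have type $\nu$. Suppose that (4.1) holds, or that $\tau_{k-1}\le D\tau_k$ for some $D$ and all $k\ge2$. Then the maximum risk of $\tilde G_n$ over $\mathscr G(\tau)$ is $O(R_n(\tau))$. The same is true of the nonparametric maximum likelihood estimator on $\Theta$, provided that $f$ is positive and continuously differentiable in $\theta$ and*

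$$\sup_{\theta,\theta'}\int\frac{f(x,\theta)^2+\{\partial_\theta f(x,\theta)\}^2}{f(x,\theta')}\,d\mu<\infty.\tag{4.3}$$

**PROOF.** We first show that $\omega_{\tau^*}(L_{\sqrt n})=O(R_n(\tau))$. Under (4.1), this follows from $\omega_{\tau^*}(L)\le36/L$ and (4.2). Under the ratio condition, the domain of $\tau^*$ lies in $\Omega-\log D$, so $\omega_{\tau^*}\le D^{1/3}\omega_\tau$ on $[0,\infty)$. Also $\kappa(t)\ge ct$, so $\Phi'(t)\le C/t$, and (4.2) gives $\omega_\tau(L_{\sqrt n})\le C\omega_\tau(L_n)$. Since $L_n\ge L_{\sqrt n}$, Theorem 2 now covers $\tilde G_n$.

For the likelihood estimator we use a standard argument for convex models [van de Geer (2000)]. Let $f$ and $\hat f$ be the true and fitted densities, $P$ and $P_n$ the true and empirical laws, and $h^2=\int(\hat f^{1/2}-f^{1/2})^2d\mu$. Let $\phi(v)=\log\{(1+v)/2\}$. Concavity gives $P_n\phi(\hat f/f)\ge0$, so

$$ch^2\le-P\phi(\hat f/f)\le\sup_{G'}\,(P_n-P)\,\phi\{f(\cdot,G')/f\}.$$

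The function $\phi$ is 1-Lipschitz on $[0,\infty)$. Symmetrization and contraction [Ledoux and Talagrand (1991)] bound the expectation of the right side by $2E\sup_\theta n^{-1}\sum_i\epsilon_if(X_i,\theta)/f(X_i)$, with independent random signs $\epsilon_i$. Bound the supremum by the value at $0$ plus the integral of the absolute derivative. Then (4.3) gives $Eh^2\le Cn^{-1/2}$. By (U) and the Cauchy–Schwarz inequality, $\|\Delta\|\le h$. Lemma 3, with $\sqrt n$ in place of $n$, completes the proof. □

It remains to check Definition 1. A smooth change of parameter with nonvanishing derivative preserves $\mathscr G(\tau)$ and changes $d$ by bounded factors. An affine change also preserves (U), by the binomial theorem. We may therefore work on any compact interval inside the parameter space, in any such coordinate, and expand about its midpoint in (L).

For the normal location family let $g_r$ be the Hermite polynomial, and for the Poisson family let $g_r=X(X-1)\cdots(X-r+1)$. The second moments are, respectively,

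$$\sum_{i=0}^r\binom ri^2i!\,\theta^{2r-2i}\qquad\text{and}\qquad\sum_{i=0}^r\binom ri^2i!\,\theta^{2r-i}.$$

Both are at most $B^{2r}r!$. Both densities are entire in $\theta$, with $\int|f(x,\theta)|^2/f_*\,d\mu\le Ce^{C|\theta|^2}$ for complex $\theta$. Cauchy's estimate on a circle of radius $\sqrt r$ gives (L). These families have type 1.

The following statistics give (U) with $\nu=0$.

| Family | Coordinate | $g_r$ |
|---|---|---|
| Gamma, known shape $a$, scale $\theta$ | $\theta$ | $X^r\,\Gamma(a)/\Gamma(a+r)$ |
| Centered normal, variance $\theta$ | $\theta$ | $X^{2r}/(2r-1)!!$ |
| Cauchy, scale $\theta$ | $e^{-\theta}$ | $\cos rX$ |
| Cauchy, location $\theta$ | $\sin c\theta$, with $c$ small | the expansion of $\sin^rc\theta$, with $e^{ijc\theta}$ replaced by $e^{c\lvert j\rvert}e^{ijcX}$ |

In each case the density is analytic in the parameter on a small complex disc, on which $\int|f|^2/f_*\,d\mu$ is bounded if $\varepsilon_0$ is small. Cauchy's estimate gives (L), so these families have type 0. Condition (4.3) holds for the normal location, Poisson and both Cauchy families.

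## APPENDIX

**PROOF OF LEMMA 1.** Write $\Phi=\sigma+i\varphi$. By symmetry, $\Phi$ maps the real line increasingly onto itself. On the upper half $\Omega_+$ of $\Omega$, the function $\varphi$ is bounded and harmonic. It equals $0$ on the axis and $\pi/2$ on the upper boundary. For small $h>0$, the maximum principle gives $\varphi(\zeta+h)\le\varphi(\zeta)$ and $\varphi(\zeta-ih)\le\varphi(\zeta)$ on $\Omega_+$. The Cauchy–Riemann equations then give $\sigma_t=\varphi_y\ge0$ and $\sigma_y=-\varphi_t\ge0$ there.

(a) Take $y\ge0$. The lower bound follows from $\sigma_y\ge0$. For the upper bound,

$$\sigma(t+iy)\le\frac1h\int_t^{t+h}\sigma(t'+iy)\,dt'\le\Phi(t+h)+\frac1h\int_0^y\{\varphi(t+iv)-\varphi(t+h+iv)\}\,dv.$$

(b) Apply the Schwarz–Pick lemma to three subdomains of $\Omega$: the strip $\{|y|<3\pi/2\}$, the largest disc centered at $t$, and the disc with center $t+r$ and radius $r$.

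(c) Since $\sigma_t\ge0$, we have $\operatorname{Re}\Psi'\ge0$. Harnack's inequality in the strip gives $\Psi'(\sigma_1)\le e^{|\sigma_1-\sigma_2|}\Psi'(\sigma_2)$. In a disc of radius $\pi/2$ it gives

$$\pi\eta(\sigma)=\int_0^{\pi/2}\operatorname{Re}\Psi'(\sigma+i\varphi)\,d\varphi\ge\frac\pi4\cdot\frac{\Psi'(\sigma)}3.$$

By (a), $\eta(\Phi(t))\le\kappa(t)$. The last assertion follows by integrating $\Psi'(\Phi(t)+v)\le12\kappa(t)e^v$ over $v\ge0$.

(d) For $\operatorname{Re}Z>0$ put

$$\Lambda_s(Z)=s+1+Z+\log(1+Z),\qquad\text{so that}\quad|\operatorname{Im}\Lambda_s|\le2|\operatorname{Im}Z|<\tfrac34e^{\operatorname{Re}\Lambda_s-s}.\tag{A.1}$$

Take $s=t-\log K$. The function $e^{-t}\kappa(t)$ is nonincreasing and $\frac34\pi\kappa\le b\le\pi\kappa$. Hence $b(t')\ge\frac34\min(e^{t'-s},K)$ for all $t'$, and $\Lambda_s$ maps the disc $|Z-K/4|<K/4$ into $\Omega$. By the Schwarz–Pick lemma,

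$$\Phi(\Lambda_s(K/4))-\Phi(\Lambda_s(1/2))\le\log K.$$

Now $\Lambda_s(1/2)\le s+2$ and $\Lambda_s(K/4)\ge t+K/8$. Since $\Phi'\le16/K$ beyond $t+K/8$, (d) follows.

(e) The function $Q(w)=\Psi(\frac12\log w)$ maps the upper half-plane into itself. It is real on $(0,\infty)$ and has imaginary part $\pi\eta(\frac12\log r)$ at $-r$. Since $|\Psi(\sigma)|\le Ce^{|\sigma|}$, its Nevanlinna representation has no linear term and no atom at $0$. Thus

$$Q(w)=\int_0^\infty\left(\frac1{r+1}-\frac1{r+w}\right)\eta(\tfrac12\log r)\,dr.$$

Insert $\eta(\sigma)=\frac32+\int_2^m1\{a_x<\sigma\}\,dx$. This gives (e) with $c_0=\int_2^m\log(1+e^{-2a_x})\,dx$. The integral is finite: $a_x\ge\Phi(t_x)\ge\frac13\min\{0,\log(x-2)\}$, and $\int\min(1,e^{-2a_x})\,dx\le\Psi'(0)$. □

**PROOF OF PROPOSITION 1.** Let $\psi(v)=\log|1-e^{2v}|$. It is concave on each half-line and satisfies $\psi(v)\le2v_+$. It is negative and decreasing for $v<0$, and $\psi'\ge2$ for $v>0$. Take real parts in Lemma 1(e) and let $z$ tend vertically to $a_x+i\pi/2$. Monotone convergence gives

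$$t_x\le3a_x+\int_2^m\psi(a_x-a_{x'})\,dx'.\tag{A.2}$$

*Discretization.* For integers $3\le j\le m$, let $I_j=(j-1,j)$ and $\bar a_j=\int_{I_j}a_x\,dx$. The definition of $\kappa$ gives

$$\log\frac{x-j+1}{\tau_{j-1}}\le t_x\le\log\frac j{\tau_{j-1}},\qquad x\in I_j.\tag{A.3}$$

By Lemma 1(a) and (b), $\Phi(t_x)\le a_x\le\Phi(t_x)+\log j+C$. Since $\Phi'\le1/3$, it follows that

$$\bar a_j\ge-\tfrac13,\qquad\int_{I_j}\int_{I_j}(a_x-a_{x'})_+\,dx\,dx'\le C\log j.\tag{A.4}$$

Put $\bar a_1=\log\frac14$, $\bar a_2=\log\frac12$ and $\sigma=\Phi(L)+14$. Let $J$ be the largest $j\le m$ with $\bar a_j\le\sigma$. It is finite, because $a_x\to\infty$ if $m=\infty$.

If $J=m$, then $\tau_J=0$. Otherwise some $x\in I_{J+1}$ has $a_x>\sigma$. Lemma 1(a) with $h=J/2$ gives $\Phi(t_x+J/2)>\Phi(L)+1$, so $t_x+J/2>L+3$. By (A.3),

$$\tau_Je^{-J}\le(J+1)e^{-J/2-3}e^{-L}\le\tfrac12e^{-L}.$$

For $3\le j\le J$, average (A.2) over $x\in I_j$. Drop the negative terms with $x'>J$. Apply Jensen's inequality on $I_j\times I_i$ for $i\ne j$, and (A.4) on $I_j\times I_j$. Since $\bar a_j-\bar a_2>1/3$, we also have $3\bar a_j\le\psi(\bar a_j-\bar a_1)+\psi(\bar a_j-\bar a_2)-\bar a_j+C$. With (A.3), these give

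$$V_j:=-\bar a_j+\sum_{i\le J,\ i\ne j}\psi(\bar a_j-\bar a_i)\ge\log(1/\tau_{j-1})-C\log j.$$

*Removing the error term.* Replace $\bar a_j$ by $\bar a_j+e_j$, where $e_1=0$ and $e_j=A(\frac12-\frac1j)$ for $j\ge2$. The terms with $i>j$ increase. Each term with $i<j$ increases by at least $2(e_j-e_i)$. So $V_j$ increases by at least

$$2A\sum_{i=2}^{j-1}\left(\frac1i-\frac1j\right)\ge cA\log j.$$

Fix an absolute constant $A$ so large that the new value is at least $\log(4j^2/\tau_{j-1})$ for $3\le j\le J$.

*The two distributions.* Put $s_j=\exp(\bar a_j+e_j)$, $F(z)=\prod_{j\le J}(1-z^2/s_j^2)$ and $p_j=1/|F'(s_j)|$. We have shown that $p_j\le\tau_{j-1}/(8j^2)$ for $j\ge3$. Also $p_1\ge s_1/2=1/8$. Let $G_1$ and $G_2$ be the positive and negative parts of

$$\Big(\sum_jp_j\Big)^{-1}\sum_{F(s)=0}\frac{\delta_s}{F'(s)}.$$

Since $F'$ is odd, each is a probability measure that charges exactly one of $\pm s_j$ for every $j$. For $k\ge2$, its mass beyond the first $k$ points is at most $\sum_{j>k}\tau_{j-1}/j^2\le\tau_k/k$. In particular, the first two points carry mass at least $1/2$. Each of them is at distance at least $1/5$ from every other zero of $F$. As $d$ is the transportation distance, $d(G_1,G_2)\ge1/10$.

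*The moments.* The difference $G_1-G_2$ is a multiple of a divided difference of order $2J-1$. Therefore $\Delta_r=0$ for $r\le2J-2$. For $r\ge2J-1$,

$$|\Delta_r|\le8\binom r{2J-1}s_J^{\,r-2J+1}\prod_js_j^2\le C^re^{r\sigma-Y},\qquad Y=3\sigma+2\sum_{j=3}^J(\sigma-\bar a_j).$$

By Lemma 1(e), $\int\min(1,e^{2(\sigma-a_x)})\,dx\le\Psi'(\sigma)$. Using $\log(1+v)\le\log^+v+\min(1,v)$, we get

$$L\le\Psi(\sigma)\le3\sigma+2\int_2^m(\sigma-a_x)_+\,dx+\Psi'(\sigma).$$

The function $\sigma-a_x$ changes sign in at most one $I_j$, and then $j\le J+1$. By (A.4), the first two terms total at most $Y+C\log(J+1)$. The third is at most $12\eta(\sigma)\le12(J+1)$.

Hence $|\Delta_r|\le(C_1e^\sigma)^re^{-L}$ for an absolute constant $C_1\ge e^{A/2}$. Dividing all support points by $C_1e^\sigma$ puts them in $\Theta$ and gives the required pair. □

**PROOF OF LEMMA 2.** Put $H=G_1-G_2$ and $W=\int|H|$, and assume $W>0$. For $\operatorname{Im}z>0$ let

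$$u(z)=\int\frac{H(x)}{z-x}\,dx.$$

Then $\operatorname{Im}u=-\pi P[H]$, where $P$ denotes the Poisson integral. For $|z|\ge2$ we have $u=-\sum_r\Delta_r/(rz^r)$, so $|u|\le e^{-L}\log2$ there. Rounding both distributions to a fine grid preserves membership in $\mathscr G(\tau)$, changes $W$ arbitrarily little, and keeps $|u|\le e^{-L}$ for $|z|\ge2$. We may thus assume that $H$ has finitely many jumps $c_j$, at points $x_j$, so that $u=\sum_jc_j\log(z-x_j)$.

*Step 1: crossings.* Let $U(s)$ be the number of upcrossings of the level $s\ne0$ by $H$. It equals the number of downcrossings. We ignore the finitely many levels that are values of $H$ or $-H$. Put $N(\lambda)=U(\lambda)+U(-\lambda)$ for $\lambda>0$. We claim that, for every $k\ge2$,

$$N(\lambda)\le2k-1+2l(\lambda),\qquad\text{where } l\ge0\ \text{ and }\ \int_0^\infty l\le2\tau_k.\tag{A.5}$$

Call an upward jump *main* if it occurs at one of the $k$ largest atoms of $G_1$. Call a downward jump main if it occurs at one of the $k$ largest atoms of $G_2$. Let $l(\lambda)$ count the crossings of $\pm\lambda$ by the other jumps, whose total size is at most $2\tau_k$.

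The first jump that leaves $(-\lambda,\lambda)$ crosses only one of the two levels. Compute $N$ by counting crossings in the direction of that jump. If the jump is main, then $N\le2k-1+l$. If not, then $N\le2k+l$ and $l\ge1$. This proves (A.5).

If $G_2$ is arbitrary, count upcrossings and use the $k-1$ largest atoms of $G_1$. This gives (A.5) with $\tau^*$ in place of $\tau$. The rest of the proof uses membership in the class only through (A.5), so it covers both assertions.

*Step 2: valence.* If $\operatorname{Im}w=-\pi s$, the equation $u=w$ has at most $U(s)$ solutions in the upper half-plane. To see this, take a large half-disc and remove small half-discs about the $x_j$. The image of the boundary meets the horizontal line through $w$ only on the small arcs, where $\operatorname{Im}u$ is strictly monotone. It does so $2U(s)$ times, and hence winds at most $U(s)$ times about $w$.

Fix a smooth probability density $\chi$ supported in $[0,1]$. Let $T=c_*-\log|u|$, where the absolute constant $c_*\ge1$ is chosen below. Changing variables to $w=u(z)$ gives

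$$\iint_{\operatorname{Im}z>0}\chi(T-t)|\nabla T|^2\le\int_0^\infty N(s)q(s)\,ds,\qquad q(s)=\pi\int\frac{\chi(c_*-t-\log|v+i\pi s|)}{v^2+\pi^2s^2}\,dv.$$

Here $\int_0^\infty q=\pi$ and $q\le Ce^{t-c_*}$. By (A.5), a sufficiently large $c_*$ gives

$$\iint_{\operatorname{Im}z>0}\chi(T-t)|\nabla T|^2\le2b(t)\qquad\text{for all }t.\tag{A.6}$$

Note that $T\ge L+1$ for $|z|\ge2$.

*Step 3: choice of a center.* Put $V(\lambda)=\int_0^\lambda N$ and $v(\lambda)=4\lambda\kappa(\log(1/\lambda))$. The total upward variation of $H$ is at most $1$, so $V\le1$. By (A.5), $V\le v\le12$ on $(0,1]$. Define

$$\ell(\lambda)=\tfrac1{12}WV(\lambda)^{-2/3},\qquad\rho(\lambda)=10^{-3}Wv(\lambda)^{-1/3}.$$

Then $\ell\ge W/12$, $\ 4\rho\le\ell$ and $\rho\le10^{-3}(12W\ell)^{1/2}$. Also define

$$Q(x_0)=10^{-3}(12W)^{1/2}\int_{|x-x_0|\ge W/12}\frac{|H(x)|}{|x-x_0|^{3/2}}\,dx,\qquad\text{so that}\quad\int Q=0.048\,W.$$

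The region $\{(x_0,\lambda):0<\lambda<|H(x_0)|\}$ has area $W$. At height $\lambda$ it consists of $N(\lambda)$ intervals, on each of which $H$ has one sign. Remove three sets of points:

- those within $\ell(\lambda)$ of an end of their interval, of area at most $2\int N\ell\le W/2$;
- those with $\lambda<8Q(x_0)$, of area at most $0.384\,W$;
- those with $\lambda<W/100$, of area at most $0.02\,W$.

Some point $(x_0,\lambda)$ remains. Fix it, together with the corresponding $\ell$, $\rho$ and $v$. Changing the sign of $H$ if necessary, we have $H>\lambda$ on $(x_0-\ell,x_0+\ell)$. In particular $\rho\le1/4$, and

$$\rho\int\frac{H_-(x)}{(x-x_0)^2}\,dx\le Q(x_0)\le\frac\lambda8.$$

For $|z-x_0|=\rho$ and $|x-x_0|\ge4\rho$, the Poisson kernel is at most $\rho/(x-x_0)^2$. On that semicircle, therefore, $P[H_+]\ge\lambda/2$ and $P[H_-]\le\lambda/8$. Consequently

$$T\le t_0:=c_*+\log(1/\lambda)\quad\text{and}\quad\pi P[H_\pm]\le\tfrac43|u|\qquad\text{on }|z-x_0|=\rho.\tag{A.7}$$

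Put $K=b(t_0)$. Then $K\asymp v/\lambda$, and $\lambda\ge W/100$ gives $K\rho\le C$. Let

$$\alpha=\Phi(t_0+2K)+\pi,\qquad\beta=\Phi(L).$$

We shall prove that

$$\beta-\alpha\le\log\frac1{K\rho}+C.\tag{A.8}$$

This suffices. Indeed, $t_0-\log K\le\log(1/v)+C$, so Lemma 1(b) and (d) give $\alpha\le\frac13\log(1/v)+\log K+C$. Then (A.8) gives $\omega_\tau(L)\ge c\rho v^{1/3}=c'W$.

Since $K\rho\le C$, we may assume that $\beta>\alpha$, and hence that $L>t_0$. The next two steps estimate areas with the weight

$$p(t)=\min\big\{1,\ ((t-t_0)_+/K)^{1/3}\big\}.$$

*Step 4: area in the half-plane.* Let $z_0=x_0+i\rho$. Define $u_\pm$ from $H_\pm$ as $u$ was defined from $H$, and put $\phi_\pm=i\{u_\pm-\operatorname{Re}u_\pm(z_0)\}/|u(z_0)|$. These functions have nonnegative real parts, and $0\le\phi_\pm(z_0)\le4/3$ by (A.7). Moreover,

$$|u/u(z_0)|\le1+|\phi_+|+|\phi_-|\le2|1+\phi_+|\,|1+\phi_-|.$$

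Hence $S=\log(2|1+\phi_+||1+\phi_-|)-\log|u/u(z_0)|$ is superharmonic, with $S\ge(T-t_0)_+$ and $S(z_0)\le3$.

Use the coordinates $z=x_0+ie^{\xi+i\vartheta}$, with $|\vartheta|<\pi/2$. In a half-disc about $x_0$ of radius $e^\xi\ge2\rho$, harmonic measure from $z_0$ has density at least $c\rho e^{-\xi}\cos\vartheta$ on the arc. Thus $\int S\cos\vartheta\,d\vartheta\le Ce^\xi/\rho$. Hölder's inequality gives $\int p(T)\,d\vartheta\le C\{e^\xi/(K\rho)\}^{1/3}$. Use this bound for $2\rho\le e^\xi\le K\rho$, and $p\le1$ elsewhere. Since $K\rho\le C$, we obtain

$$\int_{\log\rho}^{\log3}\int_{-\pi/2}^{\pi/2}p(T)\,d\vartheta\,d\xi\le\pi\log\frac1{K\rho}+C.\tag{A.9}$$

*Step 5: area in $\Omega$.* Let $D=\{\zeta\in\Omega_+:\alpha<\operatorname{Re}\Phi(\zeta)<\beta\}$. Take $t+iy\in D$, with image $\sigma+i\varphi$. By Lemma 1(a), the harmonic function $\operatorname{Re}\Psi-t_0$ is positive on the part of the strip where $\operatorname{Re}z>\alpha-\pi/2$. Harnack's inequality gives

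$$t-t_0\ge\pi^{-1}(\pi/2-\varphi)\{\Psi(\sigma)-t_0\}.$$

Suppose that $t<t_0+K$. Write $\Psi(\sigma)=t_0+K+r$, where $r\ge K$, and put $r'=\min\{r,\max(y,K)\}$. Then $K\le r'\le b(t_0+K)$. By Lemma 1(a) and (b),

$$\sigma\le\Phi(t_0+K+r')+\frac\pi2\le\alpha-\frac\pi2+\log\frac{2r}K.$$

So $r\ge Ke^{\sigma-\alpha}$. It follows that, everywhere in $D$,

$$1/p(t)\le1+\pi^{1/3}(\pi/2-\varphi)^{-1/3}e^{-(\sigma-\alpha)/3}.$$

Integrating in $(\sigma,\varphi)$ gives

$$\iint_D\frac{|\Phi'(t+iy)|^2}{p(t)}\,dt\,dy\le\frac\pi2(\beta-\alpha)+C.\tag{A.10}$$

*Step 6: symmetrization.* Gradients are now taken in $(\xi,\vartheta)$; the integral in (A.6) is conformally invariant. For $t_0\le t\le L$ and $0<\vartheta<\pi/2$, define

$$\langle g\rangle(t,\vartheta)=\frac12\sum_\pm\int_{\log\rho}^{\log3}\{g\,\chi(T-t)\}(\xi,\pm\vartheta)\,d\xi,\qquad y(t,\vartheta)=\int_0^\vartheta\langle|\nabla T|^2\rangle(t,\vartheta')\,d\vartheta'.$$

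The factor $\chi(T-t)$ vanishes near the zeros of $u$, so $y$ is smooth. We have $T\le t$ at $\xi=\log\rho$ and $T\ge t+1$ at $\xi=\log3$. Therefore $\langle T_\xi\rangle=1$.

Since $T$ is harmonic away from the zeros of $u$, the field $\chi(T-t)\nabla T$ has divergence $\chi'(T-t)|\nabla T|^2$. It vanishes at both ends of the $\xi$-interval. The divergence theorem gives $y_t=-\langle\operatorname{sgn}(\vartheta)\,T_\vartheta\rangle$. By the Cauchy–Schwarz inequality,

$$1+y_t^2\le\langle1\rangle\,y_\vartheta.\tag{A.11}$$

In particular $y_\vartheta>0$, and (A.6) gives $y<b(t)$. Thus $(t,\vartheta)\mapsto t+iy(t,\vartheta)$ is an injective map into $\Omega_+$ with Jacobian $y_\vartheta$.

Fix $\vartheta$. By Lemma 1(a), the curve $t\mapsto t+iy(t,\vartheta)$ starts with $\operatorname{Re}\Phi\le\alpha$ and ends with $\operatorname{Re}\Phi\ge\beta$. Hence, by (A.11),

$$2(\beta-\alpha)\le2\int_{t_0}^L1_D\,|\Phi'|\sqrt{1+y_t^2}\,dt\le\int_{t_0}^L\left\{p(t)\langle1\rangle+1_D\frac{|\Phi'|^2y_\vartheta}{p(t)}\right\}dt.$$

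Integrate over $0<\vartheta<\pi/2$. Since $p$ is nondecreasing, $\int p(t)\chi(T-t)\,dt\le p(T)$. So the first term contributes at most half the left side of (A.9). The second contributes at most the left side of (A.10). We conclude that

$$\pi(\beta-\alpha)\le\frac\pi2\log\frac1{K\rho}+\frac\pi2(\beta-\alpha)+C,$$

which is (A.8). □

## REFERENCES

AHLFORS, L. V. (1973). *Conformal Invariants*. McGraw-Hill, New York.

AKHIEZER, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd, Edinburgh.

BORICHEV, A. and SODIN, M. (1998). The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line. *J. Anal. Math.* **76** 219–264.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

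FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

HAYMAN, W. K. (1994). *Multivalent Functions*, 2nd ed. Cambridge Univ. Press.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

KONG, W. and VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

NGUYEN, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* **41** 370–400.

NGUYEN, X. and WEI, Y. (2026). Optimal transport based theory for latent structured models. arXiv:2601.11465.

PÓLYA, G. and SZEGŐ, G. (1951). *Isoperimetric Inequalities in Mathematical Physics*. Princeton Univ. Press.

POMMERENKE, C. (1992). *Boundary Behaviour of Conformal Maps*. Springer, Berlin.

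VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

ZHANG, C.-H. (1990). Fourier methods for estimating mixing densities and distributions. *Ann. Statist.* **18** 806–831.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
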